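# Extortioners and cooperators together displace nice unbending strategies on long-range lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Geng, Chen and Fu found that an unbending strategy, the PSO Gambler, keeps extortioners below one third of a lattice population that also contains unconditional cooperators. Their analysis assumes that each mutant fixes or disappears before the next arises. We show that this protection can fail completely in large populations. Call a strategy, of any memory, a *shepherd* if it never defects first and holds the extortioner below the reward for mutual cooperation. We consider error-free play and death-birth updating. We fix the dimension, the extortion factor $\chi>1$, a finite team of shepherds, and the product $\sigma$ of degree and selection strength. We prove that, in the large-population limit, the shepherds' long-term frequency is arbitrarily small when the interaction range is long enough and the mutation rate is positive and small enough. The range required does not depend on how small the mutation rate is. Extortioners keep a positive frequency, which approaches one if $\chi$ and then the range are taken large. For conventional payoffs and $\sigma\le0.04$, their frequency approaches $(2\chi-2)/(2\chi+3)$, just as it does without shepherds. The cause is a front along which a finite colony of cooperators and extortioners advances into the shepherds' territory.

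## Introduction

Cooperation is hard to maintain when it can be exploited. In the Prisoner's Dilemma, mutual cooperation pays $R$, mutual defection pays $P$, and a defector earns $T$ against a cooperator, who earns $S$. Repetition allows reciprocity, but it also allows extortion. A zero-determinant (ZD) extortioner makes its surplus over $P$ equal to $\chi$ times that of its co-player [1]. Unbending strategies answer by making the extortioner's payoff decrease with $\chi$ [2].

Such resistance is costly, and always cooperate (AllC) does not share the cost. In well-mixed populations, AllC undermines Tit-for-Tat [3] and can coexist stably with extortioners [4]. Spatial structure is usually found to help those who resist. Tit-for-Tat can invade defectors as a travelling wave [5]. In lattice simulations, punishers overcome cooperators who do not punish [6], and extortioners die out under imitation when reciprocating strategies are present [7].

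Chen, Geng, Chen and Fu [8] studied AllC, an extortioner and the unbending PSO Gambler under weak selection and rare mutation. On a $10\times10$ lattice with four neighbors, they found that the extortioners' frequency stays below $1/3$ and tends to about $0.277$ as $\chi\to\infty$. One may ask whether the Gambler, a better strategy, or a team of strategies can give such protection on every lattice, including those so large that mutants overlap in time.

Existing rigorous results do not decide this. Deterministic limits of spatial games [9, 10] hold on bounded intervals of rescaled time. Long-term results are available for small selection in three or more dimensions [11, 12], but for three strategies they rest on convex Lyapunov functions that establish coexistence. Durrett [12] identifies competing stable states, and the elimination of one strategy by a mixture of two others, as cases those methods leave open. Both features occur here.

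We answer the question negatively. In every dimension, including the plane, every finite team of shepherds fails on lattices of sufficiently long range. We bound the extortioners' frequency from below for every fixed $\sigma>0$, and determine its limiting value for an explicit interval of $\sigma$.

## Model and Methods

Assume $T>R>P>S$ and $2P<T+S<2R$. Play is free of errors, and payoffs are long-run averages, which we assume exist. We subtract $P$ from all payoffs. Fix an extortioner with factor $\chi>1$ and put

$$a=R-P,\qquad b=\frac{(R-P)(T-S)}{(R-S)\chi+T-R},\qquad c=\chi b .$$

When AllC meets the extortioner, they earn $b$ and $c$ respectively [1, 8], and $0<b<a<c$.

A strategy is *nice* if it never defects first. A *shepherd* is a nice strategy against which the extortioner earns less than $a$. Examples are Tit-for-Tat, Grim and every nice unbending strategy, including the PSO Gambler opening with cooperation. For a team of $m\ge0$ shepherds, the row player's payoffs are

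$$\begin{array}{c|ccc} &\text{AllC}&\text{ZD}&\text{shepherd }j\\\hline \text{AllC}&a&b&a\\ \text{ZD}&c&0&c_j\\ \text{shepherd }i&a&b_i&a\end{array}\qquad 0\le c_j<a,\quad b_j=c_j/\chi<b. \tag{1}$$

Here $c_j\ge0$ because $T+S>2P$.

Players occupy $\mathbb Z^d$, or a cubic torus with $N$ sites. Two sites are neighbors if their distance in the maximum norm is at most $L$, so the degree is $k=(2L+1)^d-1$. The update rule is that of [8]. A player with accumulated payoff $\pi$ has fitness $e^{\beta\pi}$. Each player dies at rate one, and a neighbor chosen in proportion to fitness fills the vacancy. With probability $\mu$, the offspring instead adopts a uniformly chosen strategy. On a torus with $\mu>0$, let $\lambda_{\rm ZD}$ and $\lambda_{\rm sh}$ be the expected stationary frequencies of extortioners and of all shepherds together.

Our main tool is the limit $L\to\infty$ with $k\beta\to\sigma$. Measure distance in units of $L$, and let $K$ average a function over the cube $\mathcal N(\xi)=\xi+[-1,1]^d$. Write $u=(x,z,y_1,\dots,y_m)$ for the densities of AllC, ZD and the shepherds, and put

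$$y=\sum_jy_j,\qquad n=x+y=1-z,\qquad q=cx+\sum_jc_jy_j .$$

The fitnesses are

$$f_x=e^{\sigma(aKn+bKz)},\qquad f_j=e^{\sigma(aKn+b_jKz)},\qquad f_z=e^{\sigma Kq},$$

and the densities obey

$$\partial_tu_i=B_i-u_i,\qquad B_i=\frac{K(f_iu_i)}{K\bar f},\qquad \bar f=\sum_if_iu_i. \tag{2}$$

We prove a spreading theorem for (2) and transfer it to the stochastic process at finite $L$.

## Results

Put $\Gamma=c-a+b$ and $\hat x=b/\Gamma$. In a well-mixed population of AllC and ZD alone, $\hat x$ is the equilibrium frequency of AllC.

**Theorem 1.** *Fix $d\ge1$, the payoffs (1) and $\sigma>0$. There is a number $z_0>0$, satisfying*

$$z_0\ge1-2^de^{\sigma a}(1+\sigma\Gamma)\hat x,$$

*with the following property. For every $\varepsilon>0$ there are $L_0$ and $\varepsilon_0>0$ such that, if $L\ge L_0$, $|k\beta-\sigma|\le\varepsilon_0$ and $0<\mu\le\varepsilon_0$, then every limit point of the frequencies as $N\to\infty$ satisfies*

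$$\lambda_{\rm sh}\le\varepsilon,\qquad\lambda_{\rm ZD}\ge z_0-\varepsilon. \tag{3}$$

*If in addition*

$$\sigma e^{\sigma c}(a-b+c)^2\le\Gamma, \tag{4}$$

*then every such limit point satisfies*

$$|\lambda_{\rm ZD}-(1-\hat x)|\le\varepsilon. \tag{5}$$

The range $L_0$ does not depend on $\mu$. We may therefore fix the neighborhood and make mutation as rare as we like. Since $\hat x=O(1/\chi)$ and $\Gamma$ is bounded, $z_0$ tends to one as $\chi\to\infty$. The case $m=0$ is included, so under (4) the shepherds have no effect on the limiting frequency of extortion.

For the conventional payoffs $(R,S,T,P)=(3,0,5,1)$,

$$1-\hat x=\frac{2\chi-2}{2\chi+3},\qquad c\le\frac{10}3,\qquad a-b+c\le\frac{16}3,\qquad\Gamma\ge\frac43 .$$

Hence (4) holds for every $\chi$ when $\sigma\le0.04$. This includes the value $k\beta=0.004$ used in [8]. Extortioners then form a majority for $\chi>7/2$.

The weak-selection criterion of [8] predicts, for a single shepherd, that $\lambda_{\rm ZD}<1/3$ when

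$$(c-b)+(c_1-b_1)<2a\,\frac{k+1}{k-1}.$$

At $\chi=4$ the left side is less than $15/7+3/2<4=2a$. The criterion therefore predicts suppression for every shepherd and every degree, whereas (5) gives $6/11$.

The order of the limits matters. Take Tit-for-Tat as the only shepherd and let $\mu\to0$ at fixed $N$. In a contest with ZD alone, each Tit-for-Tat player is at least as fit as each extortioner, so their number is a submartingale. Thus Tit-for-Tat fixes in either rival population with probability at least $1/N$, and either rival fixes in it with probability at most $1/N$. Balancing these flows gives $1-\lambda_{\rm sh}\le2\lambda_{\rm sh}$, that is, $\lambda_{\rm sh}\ge1/3$.

In the proof of Theorem 1, mutation is needed only to create one successful colony.

**Theorem 2.** *In the setting of Theorem 1, $L_0$ and $\varepsilon_0$ can be chosen so that the following holds on $\mathbb Z^d$, with $\mu=0$ also allowed. There is a finite pattern of AllC and ZD players, of diameter $O(L)$, such that for every initial configuration containing it and every site, the probabilities of finding a shepherd and an extortioner at that site have all their limit points, as $t\to\infty$, in the region (3). Under (4) they also satisfy (5).*

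*Both theorems remain true if each entry of (1) is changed by at most $\varepsilon_0$.*

For example, give a single shepherd a bonus $\varepsilon_0$ in every game. It is then a strict Nash equilibrium, and it strictly dominates each rival in their two-strategy game. The two rivals together still overrun it.

This invasion depends on space. Consider a spatially constant solution of (2) with one shepherd. While $x$ and $z$ are small, $z$ decays exponentially and $\partial_t\log(x/y)=O(z)$. A small admixture of the two invaders therefore loses its extortioners before AllC can gain much.

A colony, by contrast, sustains its extortioners indefinitely. Wherever they are present, AllC outcompetes the shepherds. Just outside the colony, AllC and the shepherds are neutral, so AllC diffuses outward and forms a layer in which extortion pays. The extortioners enter this layer, and the process repeats. The Appendix makes this argument precise.

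## Discussions and Conclusion

Neutrality with AllC and resistance to extortion are the two properties that make a shepherd successful in [8]. On a long-range lattice, the first lets AllC into the shepherds' territory, and the second lets AllC outcompete them when extortioners follow. Longer memory, harsher retaliation and additional shepherd types do not remove either effect.

The results have limits. We have not computed $L_0$, which depends on the game, the team, $d$, $\sigma$ and $\varepsilon$. The theorems say nothing about the four-neighbor lattice, and they do not contradict the simulations of [8]. We show that shepherds become arbitrarily rare, but not that they become extinct at fixed $L$. Strategies that exploit AllC appreciably are not covered, and execution errors can turn a nice strategy into one of these.

Within these limits, no finite team of nice unbending strategies can guarantee the suppression of extortion across lattice populations. Such a guarantee requires a restriction on the neighborhood or on population size relative to mutation, or a strategy that is not neutral with AllC.

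## Appendix

Constants $C$ depend only on $d$, $\sigma$ and the payoffs, and may change between lines. A maximum over an empty team is zero.

A *solution* of (2) is a measurable, simplex-valued function satisfying

$$u_i(t,\xi)=e^{-t}u_i(0,\xi)+\int_0^te^{-(t-t')}B_i(t',\xi)\,dt' \tag{A1}$$

at every point. The map $u\mapsto B$ is Lipschitz in the supremum norm, so each initial state has a unique global solution. Both $u$ and $B$ are uniformly Lipschitz in $t$, and $B$ is uniformly Lipschitz in $\xi$.

Put $\kappa=e^{-\sigma c}$. All fitnesses lie in $[1,1/\kappa]$. If $w$ is a nonnegative linear combination of densities and $B_w$ is the same combination of the $B_i$, then

$$\kappa Kw\le B_w\le Kw/\kappa. \tag{A2}$$

### A.1. Averaging inequalities

**Lemma 1.** *Let $w\le1$ be a nonnegative linear combination of the densities of a solution, and let $j\ge0$ be an integer.*

- *(a) $K(wKw)\ge2^{-d}(Kw)^2$.*
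- *(b) $Kw(\xi')\le C_jK^{j+2}w(\xi)$ if $\|\xi'-\xi\|_\infty\le j$.*
- *(c) $Kn\cdot K^2z\le C\,K(nKz)$.*
- *(d) $K^{j+1}w\le C(K^jw)^{2/3}$ for $t\ge2$.*

Part (d) plays the role that a same-time Harnack inequality plays for the nonlocal Fisher–KPP equation in [13].

*Proof.* (a) Divide $\mathcal N(\xi)$ into $2^d$ unit cubes, and let $w_l$ be their contributions to $Kw(\xi)$. On the $l$th cube $Kw\ge w_l$. Hence $K(wKw)\ge\sum_lw_l^2$, and Cauchy–Schwarz applies.

(b) The kernel of $K^{j+2}$ has a positive lower bound on $[-j-1,j+1]^d$.

(c) Take $\xi=0$, and choose $p_0,p_3$ independently and uniformly in $\mathcal N(0)$. Given these, choose $p_1$ and $p_2$ independently and uniformly in the intersections of $[-\frac12,\frac12]^d$ with $\mathcal N(p_0)$ and $\mathcal N(p_3)$. Both intersections have volume at least $2^{-d}$. Since $n+z=1$,

$$n(p_0)z(p_3)\le n(p_0)z(p_1)+n(p_1)z(p_2)+n(p_2)z(p_3).$$

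Each consecutive pair consists of neighboring points of $\mathcal N(0)$ and has bounded joint density. Taking expectations gives $Kn\cdot Kz\le CK(nKz)$. Finally, $K^2z\le K(nKz)+Kz$.

(d) Put $A_j(t)=K^jw(t,\xi)$. By (A2), $\kappa A_{j+1}-A_j\le A_j'\le A_{j+1}/\kappa$. For $0<\tau\le1\le t$, the first inequality gives $A_j(t)\ge(\kappa/e)\int_{t-\tau}^tA_{j+1}$. The second, applied to $A_{j+1}$, then gives

$$A_{j+1}(t)\le\frac{C}{\tau}A_j(t)+C\tau\sup_{[t-\tau,t]}A_{j+2}.$$

Using $A_{j+2}\le1$ and optimizing in $\tau$ yields $A_{j+1}\le CA_j^{1/2}$ for $t\ge1$. Since $e^tA_{j+1}$ is nondecreasing, the supremum above is at most $CA_{j+1}(t)^{1/2}$ when $t\ge2$. Taking $\tau$ to be a small constant multiple of $A_{j+1}(t)^{1/2}$ gives $A_{j+1}^{3/2}\le CA_j$. ∎

### A.2. Local growth and decay

Nice players spread when they are rare. So do extortioners, provided shepherds are rare too.

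**Lemma 2.** *There are $\gamma,\eta\in(0,\frac12]$ and $\delta\in(0,\frac1{20}]$ such that, with $G(w)=\min\{w+\gamma w^2,\eta\}$, the following hold for $t\ge2$.*

- *(a) $B_n\ge G(Kn)$ everywhere.*
- *(b) $B_z(\xi)\ge G(Kz(\xi))$ if $Ky\le11\delta$ on $\mathcal N(\xi)$.*

*Proof.* It suffices to prove $B_w\ge Kw+\gamma(Kw)^2$ when $Kw$ is at most a small constant $\eta_0\le1/2$. For larger $Kw$, use (A2) with $\eta=\kappa\eta_0$.

(a) A nice type earning $b'\le b$ against ZD has fitness at least $1+\sigma b'+\sigma(a-b)Kn$. By Lemma 1(a), the numerator of $B_n$ is at least $Kn+D$, where

$$D=\frac\sigma\chi Kq+\sigma(a-b)2^{-d}(Kn)^2 .$$

Also $K(f_zz)\le Kz+CK^2q$. Therefore

$$B_n-Kn\ge\frac{D(1-Kn)-C\,Kn\,K^2q}{1+D+CK^2q}.$$

Lemma 1(d) for $q/c$ and Young's inequality bound the subtracted term by $\frac{\sigma}{2\chi}Kq+C(Kn)^3$. This proves (a) for small $\eta_0$ and $\gamma$.

(b) By Lemma 1(b,d), $Kz\le C(Kz(\xi))^{4/9}$ on $\mathcal N(\xi)$. For small $\eta_0$ and $\delta$, we thus have $Kq\ge c(1-Kz-Ky)\ge(a+c)/2$ there. Every nice fitness is at most $e^{\sigma a}$. With $\theta=e^{\sigma(c-a)/2}>1$,

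$$B_z\ge\frac{\theta Kz}{\theta Kz+1-Kz}\ge Kz+\gamma(Kz)^2$$

for small $\gamma$. ∎

Extortioners affect the share of AllC among nice players in two ways. They select for AllC, and they bias the locations from which parents are drawn. The next lemma shows that the same quantity, $K^2z$, controls both effects.

**Lemma 3.** *After decreasing $\gamma$, the following holds. Suppose $Kn(\xi)>0$ and $x\ge Qn$ on $\mathcal N(\xi)$, where $Q$ is a function with values in $[Q_-,Q_+]$ there and $Q_+\le1$. Then, at $\xi$,*

$$\frac{B_x}{B_n}\ge KQ+K^2z\,\Big[\gamma\max(Q_-,0)(1-Q_+)-C(Q_+-Q_-)\Big].$$

*Proof.* Replacing $Q$ by its positive part, we may assume $Q_-\ge0$. Let $\langle\cdot\rangle$ be the average over $\mathcal N(\xi)$ with weight $f_xn$. By convexity, $f_j\le(1-\gamma_1Kz)f_x$, where $\gamma_1=1-e^{-\sigma(b-\max_jb_j)}>0$. Since $y\le(1-Q)n$,

$$\frac{B_x}{B_n}\ge\frac{\langle Q\rangle}{1-\gamma_1\langle(1-Q)Kz\rangle}\ge\langle Q\rangle+\gamma_1Q_-(1-Q_+)\langle Kz\rangle .$$

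Lemma 1(c) gives $\langle Kz\rangle\ge\kappa K(nKz)/Kn\ge K^2z/C$.

The weight $\omega=e^{-\sigma a}f_xn$ satisfies $0\le1-\omega\le z+\sigma aKz$. By Lemma 1(b) with $j=0$,

$$|\langle Q\rangle-KQ|=\big|K\big((1-\omega)(\langle Q\rangle-Q)\big)\big|\le C(Q_+-Q_-)K^2z.\qquad∎$$

Extortioners cannot live on shepherds alone.

**Lemma 4.** *For all $\alpha,\zeta\in(0,1)$ there are $h>0$ and $\rho\ge2\sqrt d$ with the following property. Suppose $t\ge\rho$, $x(t,\xi)\le5h$, and $n\ge\alpha$ on the cylinder $[t-\rho,t]\times\{\xi':|\xi'-\xi|\le\rho\}$. Then $K^2z(t,\xi)\le\zeta$.*

*Proof.* Put $g=a-\max_jc_j>0$. For any given $\rho$, a sufficiently small $h$ ensures $Kx\le g\alpha/(2c)$ on the cylinder. Indeed, Lemma 1(d,b) makes $Kx$ small on the ball at time $t$, and $Kx(t')\le e^\rho Kx(t)$ at the earlier times.

At points whose neighborhoods lie in the cylinder,

$$Kq\le cKx+(a-g)Kn\le aKn-g\alpha/2 .$$

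There $f_z\le\theta e^{\sigma aKn}$, with $\theta=e^{-\sigma g\alpha/2}<1$, while every nice fitness is at least $e^{\sigma aKn}$. If $\mathcal N(\xi')$ consists of such points and $z\le M\le1-\alpha$ on it, then

$$B_z(\xi')\le\frac{\theta M}{\theta M+1-M}\le\theta'M,\qquad\theta'=\frac{\theta}{\theta+\alpha(1-\theta)}<1 .$$

Let $M_i$ be the supremum of $z$ over $[t-\rho+i\tau,t]\times\{|\xi'-\xi|\le\rho-2i\sqrt d\}$. By (A1), $M_{i+1}\le e^{-\tau}+\theta'M_i$, so $M_i\le(\theta')^i+e^{-\tau}/(1-\theta')$. Choose $i$ and $\tau$ to make this at most $\zeta$. Then choose $\rho\ge i\tau+2(i+1)\sqrt d$, and finally $h$. ∎

### A.3. The advancing front

Call an initial state a *seed* if

$$Kx\ge\eta/2,\qquad Kz\ge\eta/2,\qquad Ky\le h_0\qquad\text{on }|\xi|\le r_0 .$$

Nothing is assumed elsewhere. Let $\mathcal U$ be the set of solutions starting from seeds. For a quantity $w$, define

$$w_*=\inf_{\rho>0}\ \liminf_{t\to\infty}\ \inf_{u\in\mathcal U,\ |\xi|\le\rho}w(t,\xi).$$

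**Proposition 5.** *There are $r_0,h_0>0$ for which $n_*\ge\eta$, $z_*\ge\eta$ and $(x/n)_*=1$.*

*Proof.* We use expanding subsolutions, in the spirit of Aronson and Weinberger [14]. Three are needed, for $n$, $z$ and $x/n$, and the last two must be maintained together.

**Step 1: the profile.** Fix a smooth, positive, nonincreasing function $\Psi$ with $\Psi(r)=1$ for $r\le0$ and $\Psi(r)=e^{-r}$ for $r\ge\delta$. Its first three derivatives are bounded by $C\Psi$. For small $\nu>0$ and any $s\ge0$, put

$$r=\nu\big(|\xi|-\nu^{-2}-\nu^2t\big),\qquad\psi_s=\Psi(r-s).$$

The oscillation of $\psi_s$ on $\mathcal N(\xi)$ is at most $C\nu\psi_s(\xi)$, and $0\le\partial_t\psi_s\le C\nu^3\psi_s$. Since $\psi_s$ is constant on $|\xi|\le\nu^{-2}$, Taylor's formula gives

$$K\psi_s-\psi_s=\tfrac16\nu^2\Psi''(r-s)+O(\nu^3\psi_s).$$

Consequently

$$K\psi_s-\psi_s\ge-C\nu^2\ \text{ everywhere},\qquad K\psi_s-\psi_s\ge\tfrac17\nu^2\psi_s\ \text{ if }r\ge s+2\delta. \tag{A3}$$

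Put

$$\alpha=\kappa e^{-2}\eta,\qquad\alpha'=\alpha(1-e^{-3\delta}),\qquad\varphi_s=\alpha(\psi_s-e^{-3\delta}).$$

Thus $\varphi_s=\alpha'$ for $r\le s$, and $\varphi_s\le0$ for $r\ge s+3\delta$. For small $\nu$,

$$G\big(\max(K\varphi_s,0)\big)-\varphi_s-\partial_t\varphi_s\ \text{ has a positive lower bound on }\{r\le s+4\delta\}. \tag{A4}$$

For $r\ge s+2\delta$, this follows from the second part of (A3). For $r\le s+2\delta$, we have $\alpha(e^{-2\delta}-e^{-3\delta})/2\le K\varphi_s\le\eta/2$, so the quadratic term of $G$ exceeds the $O(\nu^2)$ losses.

**Step 2: the constants.** Fix $\nu$ small enough for Steps 1, 3 and 4. These requirements do not involve any constant chosen below.

Apply Lemma 4 with $\alpha'$ and $\zeta=\nu^2$ to obtain $\rho$ and $h$, and decrease $h$ so that $h\le\delta$. Put $s=\log(2/h)+2\rho$. Choose $t_0\ge\rho+2$ with $e^{-t_0}\le\delta\alpha'/2$.

By (A2),

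$$Ky(t)\le\sum_{j\ge0}\frac{(t/\kappa)^j}{j!}K^{j+1}y(0).$$

We may therefore choose $r_0$ large and $h_0$ small so that the ball $|\xi|\le r_0/2$ contains $\{r(t_0,\cdot)\le s+1\}$ and

$$Ky\le\kappa\delta\alpha'/2\quad\text{on this ball for }0\le t\le t_0. \tag{A5}$$

**Step 3: the barriers for $n$ and $z$.** By (A1) and (A2), $x(2)\ge2\kappa e^{-2}Kx(0)\ge\alpha$ on $|\xi|\le r_0$, and likewise for $z$. Hence

$$n\ge\varphi_s,\qquad z\ge\varphi_{3\delta} \tag{A6}$$

hold everywhere at time 2.

Suppose the first inequality holds at some time $t\ge2$. Where $r\ge s+4\delta$, the barrier is bounded above by a negative constant. Elsewhere, Lemma 2(a) and (A4) give a positive lower bound for

$$(\partial_t+1)(n-\varphi_s)=B_n-\varphi_s-\partial_t\varphi_s .$$

These quantities are Lipschitz in time, uniformly in $\xi$. The inequality therefore persists everywhere for a short further time. It is also preserved under limits in time, so it holds for all $t\ge2$.

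The same continuation argument, with Lemma 2(b), extends the second inequality of (A6) beyond any time at which

$$Ky\le11\delta\quad\text{on }\{r\le8\delta\}. \tag{A7}$$

By (A5), the second inequality holds at least until $t_0$.

**Step 4: the barrier for $x/n$.** Write $\psi=\psi_0$ and $Q=(1-\delta)\psi-h$. At time $t_0$, wherever $Q>0$, (A1), (A2) and (A5) give $y\le\delta\alpha'\le\delta n$. Hence

$$x\ge Qn \tag{A8}$$

holds everywhere at that time.

Suppose (A6) and (A8) hold at some $t\ge t_0$. On $\{r\le9\delta\}$ we have $Q\ge1-11\delta$, and so $y\le11\delta$. This implies (A7), so the barrier for $z$ persists.

We now show that (A8) persists. This is immediate where $\psi\le h/2$, since there $Q\le-h/2$. It is also immediate where $\psi\le4h$ and $x>5h$, since there $x-Qn\ge h$.

At each remaining point, $r\le\log(2/h)$. By the choice of $s$, we have $n\ge\alpha'$ on the cylinder of Lemma 4 about that point. We claim that

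$$B_x/B_n-Q\ge\nu^2\psi/10. \tag{A9}$$

Apply Lemma 3, noting that $1-Q_+\ge\delta$ and $Q_+-Q_-\le C\nu\psi$. There are three cases.

1. If $r\le2\delta$, then $Q\ge1/2$ and $z\ge\alpha'$ on $\mathcal N(\xi)$. Hence $K^2z\ge\alpha'/C$. The left side of (A9) is at least $(\alpha'/C)(\gamma\delta/2-C\nu)-C\nu^2$, which suffices for small $\nu$.
2. If $r>2\delta$ and $\psi>4h$, then $Q_-\ge\psi/2$. The bracket in Lemma 3 is at least $\psi(\gamma\delta/2-C\nu)\ge0$, and (A3) gives $KQ-Q\ge(1-\delta)\nu^2\psi/7$.
3. If $\psi\le4h$ and $x\le5h$, then $r>2\delta$, and Lemma 4 gives $K^2z\le\nu^2$. The left side of (A9) is at least $(1-\delta)\nu^2\psi/7-C\nu^3\psi$.

This proves (A9). Since $B_n\ge\kappa\alpha'$,

$$(\partial_t+1)(x-Qn)=B_x-QB_n-n\,\partial_tQ\ge\big(\kappa\alpha'\nu^2/10-C\nu^3\big)\psi .$$

The right side has a positive lower bound because $\psi>h/2$. The continuation argument now gives (A6) and (A8) for all $t\ge t_0$.

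**Step 5: behind the front.** The region $\{r\le0\}$ eventually contains any given ball. Thus $n_*,z_*\ge\alpha'$ and $p:=(x/n)_*\ge1-2\delta$. By (A1) and Lemma 2, $n_*\ge G(n_*)$ and $z_*\ge G(z_*)$. Since $G(w)>w$ on $(0,\eta)$, both are at least $\eta$.

Finally, apply Lemma 3 with a constant $Q<p$ and let $Q\uparrow p$. This gives $(B_x/B_n)_*\ge p+\gamma\eta p(1-p)$. By (A1) and $n_*>0$, we also have $p\ge(B_x/B_n)_*$. Hence $p=1$. ∎

### A.4. Frequencies behind the front

Put $z_0=\max\{\eta,\ 1-2^de^{\sigma a}(1+\sigma\Gamma)\hat x\}$.

**Proposition 6.** *We have $(B_z)_*\ge z_0$. Under (4), $B_z\to1-\hat x$ as $t\to\infty$, uniformly on bounded sets and over $\mathcal U$.*

*Proof.* Lemma 2(b) and Proposition 5 give $(B_z)_*\ge\eta$.

Let $\mathcal E$ be the set of solutions defined for all $t\in\mathbb R$ that have $y=0$ and $x,z\ge\eta$. Its members are uniformly Lipschitz, so $\mathcal E$ is compact under locally uniform convergence. It is also translation invariant. By (A1) and Proposition 5, any sequence in $\mathcal U$, shifted by times tending to infinity, has a subsequence converging to a member of $\mathcal E$. It suffices to prove the remaining bounds on $\mathcal E$.

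Write $X=Kx$, so that $f_z=e^{\sigma cX}$ and $f_x=f_ze^{\sigma(b-\Gamma X)}$. Let $M<1$ be the maximum of $B_x$ over all solutions in $\mathcal E$ and all points. Then $x\le M$ everywhere, since $x$ is a time average of $B_x$. At a point attaining the maximum,

$$(1-M)K(f_xx)=MK(f_zz)\ge(1-M)K(f_zx).$$

Let $\langle\cdot\rangle$ now denote the average with weight $f_zx$. The last inequality gives $\langle e^{-\sigma\Gamma X}\rangle\ge e^{-\sigma b}\ge1-\sigma b$. Since $e^{-\sigma\Gamma X}\le1-(1-e^{-\sigma\Gamma})X$,

$$\langle X\rangle\le\frac{\sigma b}{1-e^{-\sigma\Gamma}}\le(1+\sigma\Gamma)\hat x .$$

On the other hand, $f_z$ increases with $X$, and $B_x\le e^{\sigma a}Kx$. By Lemma 1(a),

$$\langle X\rangle\ge\frac{K(xX)}{Kx}\ge2^{-d}Kx\ge2^{-d}e^{-\sigma a}M .$$

This proves the first assertion.

Assume (4), and put $w=x-\hat x$ and $W=Kw$. For independent uniform points $p,p'$ of $\mathcal N(\xi)$,

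$$B_x-Kx=\frac{\mathbb E\big[x(p)z(p')\big(f_x(p)-f_z(p')\big)\big]}{K\bar f}.$$

The logarithms of the two fitnesses differ by $\sigma[(a-b)W(p)-cW(p')]$. The mean value theorem therefore gives $B_x-Kx=\sigma\mathbb E[A(D-\Gamma w(\xi))]$, where $\kappa\eta^2\le A\le1/\kappa$ and

$$D=(a-b)\big(W(p)-w(\xi)\big)-c\big(W(p')-w(\xi)\big).$$

By Minkowski's inequality, $\mathbb ED^2\le(a-b+c)^2V$, where $V=K(W^2)-2wK^2w+w^2$. Using $wD\le\Gamma w^2/2+D^2/(2\Gamma)$ and (4), we obtain

$$\tfrac12\partial_tw^2\le wKw-w^2+\tfrac12V-\gamma_2w^2,\qquad\gamma_2=\tfrac12\sigma\kappa\eta^2\Gamma .$$

Integrate against $e^{-2\vartheta|\xi|}$ and put $v=e^{-\vartheta|\xi|}w$. The weight changes by a factor $1+O(\vartheta)$ over a neighborhood, and $K$ is self-adjoint on $L^2(\mathbb R^d)$. Up to $O(\vartheta)\|v\|^2$, the first three terms on the right contribute

$$(v,Kv)-\|v\|^2+\tfrac12\big(\|v\|^2-\|Kv\|^2\big)=-\tfrac12\|v-Kv\|^2\le0 .$$

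For small $\vartheta>0$, it follows that $\frac{d}{dt}\|v\|^2\le-\gamma_2\|v\|^2$. Since $\|v\|$ is bounded for all $t\in\mathbb R$, we have $v=0$. Thus $x=B_x=\hat x$. ∎

### A.5. Return to the lattice

Give each site an independent rate-one Poisson clock, with an independent uniform mark in $[0,1]$ at each ring. At a ring, divide $[0,1]$ into consecutive intervals whose lengths are the replacement probabilities of the strategies. The mark selects the new strategy.

Identify a configuration with a step function $u$ on cells of side $1/L$. Call the parameters *$\varepsilon_0$-admissible* if $\mu$, $|k\beta-\sigma|$ and all changes to (1) are at most $\varepsilon_0$. The replacement probabilities then equal $B_i+O(1/L+\varepsilon_0)$.

We need a local version of the long-range limit (compare [9]) that holds whatever happens far away.

**Lemma 7.** *Given $H,\rho,\varepsilon'>0$, there are $\ell$ and $\varepsilon_0>0$ with the following property. Let $L\ge\ell^2$, let the parameters be $\varepsilon_0$-admissible, and start from a seed. There is an event, determined by the clocks and marks in $[0,H]\times[-\ell,\ell]^d$, on which the averages $Ku_i$ and the replacement probabilities are within $\varepsilon'$ of the $Ku_i$ and $B_i$ of some member of $\mathcal U$, throughout $[0,H]\times\{|\xi|\le\rho\}$. Its probability tends to one as $L\to\infty$, uniformly over seeds and parameters.*

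*Proof.* Divide $[-\ell,\ell]^d$ into cubes of side $1/\ell$, the interval $[0,H]$ into $\ell$ equal parts, and $[0,1]$ into $\ell^2$ equal parts. For each cube, each grid time $t$, and all intervals $I\subset[0,t]$ and $J\subset[0,1]$ with grid endpoints, consider:

- the fraction of sites that start with strategy $i$ and have not rung by time $t$;
- the fraction whose last ring up to time $t$ lies in $I$ and has its mark in $J$.

Their means are $e^{-t}$ times the initial fraction, and $|J|\int_Ie^{-(t-t')}dt'$. Our event is that all these fractions are within $\ell^{-2}$ of their means. For fixed $\ell$, Chebyshev's inequality gives the assertion about its probability.

On this event, a fraction $O(1/\ell)$ of each cube rings in each time step, with constants now allowed to depend on $H$. At distance more than 3 from the boundary of the box, $Ku_i$ and $B_i$ therefore vary by $O(1/\ell)$ over one cube and one time step. The marks selecting strategy $i$ there lie between an inner and an outer grid interval, each of length $B_i+O(1/\ell+\varepsilon_0)$. Summing over time steps shows that (A1), averaged over any such cube, holds with error $O(1/\ell+\varepsilon_0)$ for every $t\le H$.

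Suppose the approximation claim fails for every $\ell$, with $\varepsilon_0=1/\ell$. Take a sequence of offending trajectories. Along a subsequence, the initial states converge weak-star. By the variation bound, the functions $B_i$ converge locally uniformly along a further subsequence.

The averaged equation shows that $u(t)$ converges weak-star to the right side of (A1) formed from these limits. The averages $Ku_i$, and hence the fitnesses, converge locally uniformly. We may therefore pass to the limit in $K(f_iu_i)$, so the limit solves (2). Its initial state is a seed, so it extends to a member of $\mathcal U$. This is a contradiction. ∎

We finish with a standard block construction [15], using two published facts.

**Domination [16].** For every dependence range and every $p<1$, there is $p'<1$ such that any $\{0,1\}$-valued field on $\mathbb Z$ with that dependence range and marginals at least $p'$ stochastically dominates independent Bernoulli$(p)$ variables.

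**Oriented percolation [17].** Open the bonds $(i,j)\to(i\pm1,j+1)$, for $i+j$ even, independently with probability $p$. Given $\varepsilon>0$, one can choose $p<1$ such that, for every fixed even $i$ and all sufficiently large even $j$, an open path joins $(0,0)$ to $(i,j)$ with probability at least $1-\varepsilon/4$. This follows from the complete convergence theorem, since the survival probability tends to one as $p\to1$.

*Proof of Theorem 2.* By Propositions 5 and 6, there is $\tau$ such that every solution in $\mathcal U$ satisfies

$$Kx,Kz\ge3\eta/4,\qquad Ky\le h_0/2,\qquad B_y\le\varepsilon/4,\qquad B_z\ge z_0-\varepsilon/4$$

for $t\ge\tau$ and $|\xi|\le r_0+2$. Under (4) we may also require $|B_z-(1-\hat x)|\le\varepsilon/4$.

Apply Lemma 7 with $\rho=r_0+2$ and $\varepsilon'=\min(\eta,h_0,\varepsilon)/(4m+4)$, once with $H=\tau$ and once with $H=3\tau$. Starting from a seed, we obtain two events whose probabilities tend to one as $L\to\infty$.

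1. On the first, the state at time $\tau$ is a seed about every lattice point within distance 2 of the origin.
2. On the second, throughout $[\tau,3\tau]$, the replacement probabilities within distance 2 of the origin satisfy (3), and (5) under (4), with $\varepsilon/2$ in place of $\varepsilon$.

For the initial pattern, alternate AllC and ZD according to the parity of the first lattice coordinate on the ball of radius $r_0+2\sqrt d$. This is a seed for large $L$.

Fix a site $v$ and a unit vector $e$ parallel to it. Let $v_i$ be a lattice point nearest to $ie$. Declare both bonds leaving $(i,j)$ open unless the state at time $j\tau$ is a seed about $v_i$ and the corresponding translate of the first event fails. The seed property then propagates along open paths from $(0,0)$.

Given the past up to time $j\tau$, the bonds in layer $j$ have a dependence range bounded independently of $L$ and $e$, and their marginals tend to one. Applying domination layer by layer, we find that for large $L$ the open bonds contain an independent percolation with the density $p$ chosen above.

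Choose an even $i$ with $|v-v_i|\le2$. For large $t$, choose an even $j$ with $t-j\tau\in[\tau,3\tau]$. With probability at least $1-\varepsilon/4$, the state at time $j\tau$ is a seed about $v_i$. For large $L$, the second event then has conditional probability at least $1-\varepsilon/4$. Thus the expected replacement probabilities at $v$ satisfy (3), and (5) under (4), for all large $t$.

The probability $\lambda(t)$ of finding a given strategy at $v$ satisfies

$$\lambda'(t)=\mathbb E[\text{its replacement probability at }v]-\lambda(t).$$

Its limit points therefore obey the same bounds. The argument applies to all $\varepsilon_0$-admissible parameters, which proves the robustness assertion as well. ∎

*Proof of Theorem 1.* Consider $\mathbb Z^d$ with $\mu>0$. From any configuration, the pattern above appears at the origin one time unit later with probability at least $(e^{-1}\mu/(m+2))^{N_0}$, where $N_0$ is its number of sites. It therefore appears almost surely at some integer time. By the Markov property and Theorem 2, the long-term bounds hold from every initial configuration. In particular, they hold for every stationary law on $\mathbb Z^d$.

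For fixed $L$, $\beta$ and $\mu$, the transition rates are bounded and have finite range. Every weak limit of the stationary laws on growing tori is therefore stationary on $\mathbb Z^d$. By translation invariance, the expected frequencies on a torus equal its one-site probabilities. This proves (3) and (5). ∎
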